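\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\aux}{\mathsf{aux}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{When can a center of symmetry be found with fewer samples than dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a halfspace-symmetric distribution in $\bR^d$ can be located almost as accurately as a spherical Gaussian, in every norm, as soon as the sample size $n$ exceeds a constant times $\log^2 d$. No moments are assumed. We need only a known bound $\sigma$ on one fixed quantile of the centered projections onto Euclidean unit vectors. The data may suffer oblivious total variation ($\TV$) corruption of any level $\epsilon$ bounded away from $1/2$. With constant confidence, the error in a given norm is
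$O\big(\sigma L\epsilon+\sigma\log^{5/2}(ed)\,\bE\|G\|/\sqrt n\big)$,
where $G$ is standard Gaussian and $L$ is the Lipschitz constant of the norm. This is minimax optimal up to the logarithmic factor. Thus the sample complexity is governed by the Dvoretzky dimension $(\bE\|G\|/L)^2$, which can be far smaller than $d$. Under the same assumptions, the Tukey median can need exponentially more samples.
\end{abstract}

\tableofcontents

\section{Introduction}

The Tukey median \citep{tukey} locates the center of a symmetric distribution without moment assumptions, and it is minimax optimal in Euclidean norm for contaminated Gaussians \citep{cgr}. \citet{zjs} analyze it, together with projection under the halfspace metric \citep{dl88}, for all halfspace-symmetric distributions and all norms under $\TV$ corruptions. Their finite sample bounds come from uniform convergence over halfspaces. The statistical error in these bounds is therefore of order $\sqrt{d/n}$ whatever the norm, and they give no information when $n<d$.

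Gaussian data behave differently. The mean of $n$ samples from $N(\mu^*,\sigma^2I)$ has expected error $\sigma L\sqrt{k/n}$, where $L$ is the Lipschitz constant of the norm and $k=(\bE\|G\|/L)^2$. For $\ell_\infty$ we have $k\asymp\log d$. It is natural to ask whether $k$, in place of $d$, is also the sample complexity for arbitrary symmetric noise.

We show that it is, up to logarithmic factors. Suppose that every projection onto a Euclidean unit vector exceeds its center by more than a known $\sigma$ with probability at most $1/32$. Suppose that the samples are i.i.d.\ from a distribution within $\TV$ distance $\epsilon\le 1/4$ of the true one. For $n\ge C\log^2(ed/\delta)$, Theorem~\ref{thm.main} gives an estimator such that, with probability at least $1-\delta$,
\begin{equation}\label{eq.intro}
\|\hat\mu-\mu^*\|\le C\sigma L\Big(\epsilon+\log^{5/2}(ed/\delta)\sqrt{k/n}\Big).
\end{equation}
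With adjusted constants the same holds for every corruption level below $1/2$. Theorem~\ref{thm.lower} shows that both terms are needed, apart from the logarithmic factor. It also shows that the Tukey median can need $\Omega(\sqrt d)$ samples in $\ell_\infty$, where \eqref{eq.intro} needs polylogarithmically many. Table~\ref{tab.summary} gives examples.

\begin{table}[!htbp]
\centering
\begin{tabular}{lcc}
\toprule
Norm & Halfspace bounds & Theorems~\ref{thm.main} and~\ref{thm.lower}\\
\midrule
Any norm & $d/\epsilon^2$ & $k/\epsilon^2$\\
$\ell_p$, fixed $p\ge2$ & $d/\epsilon^2$ & $d^{2/p}/\epsilon^2$\\
Operator norm, $m\times m$ matrices & $m^2/\epsilon^2$ & $m/\epsilon^2$\\
Injective norm, $m\times m\times m$ tensors & $m^3/\epsilon^2$ & $m/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Number of samples for error $O(\sigma L\epsilon)$. The middle column follows from \citet{zjs} when the decay function drops linearly near zero. The last column is necessary, and it is sufficient up to a factor $\log^5(ed)$.}
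\label{tab.summary}
\end{table}

Our setting is narrower than that of \citet{zjs} in two respects. They allow adaptive corruptions, and they impose the quantile condition only on the dual unit ball of the norm. Like them, we do not address running time.

\paragraph{Earlier work.}
\citet{lm} asked whether the Gaussian rate $\bE\|G\|/\sqrt n$ can be attained in a general norm for heavy-tailed data with finite covariance. Their bound, and its robust improvement by \citet{dl}, contain the Rademacher term $\bE\|\frac1n\sum_i\pm(X_i-\mu^*)\|$. This term can be polynomially larger than the Gaussian rate, even under symmetry. For example, the tensor product of three independent uniform sign vectors in $\bR^m$ has identity covariance. In the injective norm its Rademacher term is at least $m^{3/2}/n$, while the Gaussian rate is $\sqrt{m/n}$. Theorem~\ref{thm.clean} removes this term, at a polylogarithmic cost, for symmetric distributions with a known covariance bound.

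\citet{bm} obtain Gaussian rates for classes of centered functions by chaining univariate estimators, and the last step of our proof uses their idea. Such a chain stops at about $e^n$ directions. When the center is unknown, the direct way to control what is left is a pilot estimate with Euclidean error $O(\sigma)$, and this needs $n\gtrsim d$ even for Gaussian data. Our main task is to replace that pilot. For particular norms, results with $n\ll d$ are known under finite variance and without symmetry: see \citet{minsker} for the operator norm and \citet{aden} for $\ell_p$. For symmetric noise in Euclidean norm, see \citet{nst} and \citet{ppn}.

\paragraph{The method.}
We multiply the mean of a block of $O(\log d)$ samples by a matrix that depends only on the differences within the block. This matrix is an averaged Jacobian of the projection onto a ball of the norm. Symmetry forces it to map the unobserved noise of the block to a vector of nearly Gaussian size. It is also close to the identity in most directions, so $O(\log d)$ blocks recover the whole center.

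Several ingredients have precedents. Projecting symmetric noise onto a convex set is the basis of \citet{nst}. The scalar form of our argument is the behavior of Student's statistic under symmetry \citep{efron}. Lemma~\ref{lem.slice} estimates low frequencies in the given norm and high frequencies in the Euclidean norm, as in Pisier's bound on the $K$-convexity constant \citep{pisier}. Its high-frequency estimate is a discrete relative of velocity averaging \citep{glps}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm in which error is measured, and $\|\cdot\|_*$ for its dual. The Euclidean operator norm and the Frobenius norm are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The letters $C,c$ denote positive universal constants. Throughout, $\delta\in(0,1/2)$ and
\[
\ell=\log(ed/\delta).
\]

\subsection{Halfspace-symmetric distributions}

As in \citet{zjs}, $p^*$ is halfspace-symmetric with center $\mu^*$ if, for $X\sim p^*$, every projection $v^\top(X-\mu^*)$ has a symmetric law. By the Cram\'er--Wold theorem, this means that $X-\mu^*$ and $\mu^*-X$ have the same law. We use the Euclidean decay function
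\begin{equation}\label{eq.h}
h(t)=\sup_{|v|\le1}p^*\big(v^\top(X-\mu^*)>t\big).
\end{equation}
Any other known ellipsoid can replace the Euclidean ball after a linear change of coordinates.

\subsection{Corruption model}

Under oblivious $\TV$ corruption of level $\epsilon$, the observations are i.i.d.\ from an unknown $p$ with $\TV(p,p^*)=\sup_A|p(A)-p^*(A)|\le\epsilon$. This includes the additive model $p=(1-\epsilon)p^*+\epsilon p'$. The distribution $p$ need not be symmetric.

\subsection{Gaussian width and Dvoretzky dimension}

Let $G\sim N(0,I_d)$ and put
\[
w=\bE\|G\|,\qquad L=\max_{|x|\le1}\|x\|=\max_{\|v\|_*\le1}|v|,\qquad k=(w/L)^2.
\]
Then $\sqrt{2/\pi}\,L\le w\le L\sqrt d$. The number $k$ is the Dvoretzky dimension of the norm with respect to $|\cdot|$; see \citet{pisier}.

We use the majorizing measure theorem \citep{talagrand}, applied to the dual unit ball, in the following form. There are subsets $V_0,V_1,\dots$ of that ball, with $V_j$ of cardinality at most $2^{2^j}$, such that
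\begin{equation}\label{eq.mm}
\sum_{j\ge0}2^{j/2}|v-\pi_jv|\le Cw\qquad\text{whenever }\|v\|_*\le1.
\end{equation}
Here $\pi_jv$ is a point of $V_j$ closest to $v$ in Euclidean distance.

\section{Analysis of the reweighted mean}\label{sec.clean}

In this section there is no corruption and the covariance is at most $\sigma^2I$. Both restrictions are removed in Section~\ref{sec.tv}.

Let $K=\{x:\|x\|\le1000w\}$, and let $\Pi$ be the Euclidean projection onto $K$. Since $K$ is closed and convex, both $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz in Euclidean norm. For a $d\times d$ matrix $R$, define the smooth map
\[
F_R(y)=\bE\,\Pi\big(R(y+G)\big).
\]
It takes values in $K$. For a block of points $x_1,\dots,x_b$, define the matrix
\begin{equation}\label{eq.J}
J_R(x_1,\dots,x_b)=\bE_a\,\nabla F_R\Big(\frac1{4\sqrt b}\sum_{i=1}^ba_ix_i\Big).
\end{equation}
Here $\nabla F_R$ is the Jacobian, and $a$ is a standard Gaussian vector in the hyperplane $\{a\in\bR^b:\sum_ia_i=0\}$. Translating all points of the block by the same vector does not change $J_R$.

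The \emph{reweighted mean} is computed as follows. Let $b=\lceil C_0\ell\rceil$ for a large universal constant $C_0$, and let $N=\lfloor n/b^2\rfloor$.
\begin{enumerate}
\item Form $b^2$ disjoint groups of $N$ samples. Multiply the group means by $\sqrt N/\sigma$ and call the results $Y_{t,i}$, for $1\le t,i\le b$. Let $\bar Y_t=\frac1b\sum_iY_{t,i}$.
\item Set $R_0=I$. For $t=1,\dots,b$, set
\[
J_t=J_{R_{t-1}}(Y_{t,1},\dots,Y_{t,b}),\qquad R_t=R_{t-1}-J_t.
\]
\item Output $\displaystyle\hat\mu=\frac{\sigma}{\sqrt N}\Big(\sum_{t=1}^bJ_t\bar Y_t+R_b\bar Y_1\Big)$.
\end{enumerate}
The matrix weights in the last step sum to the identity.

\begin{theorem}\label{thm.clean}
Let $p^*$ be halfspace-symmetric with center $\mu^*$ and covariance at most $\sigma^2I$, where $\sigma>0$ is known. Fix any norm. Given $n\ge C\ell^2$ i.i.d.\ samples from $p^*$, the reweighted mean satisfies, with probability at least $1-\delta$,
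\[
\|\hat\mu-\mu^*\|\le C\,\frac{\sigma w\,\ell^{5/2}}{\sqrt n}.
\]
\end{theorem}

The case $d=1$ shows the idea. There $J_1$ is close to one if the points of the block are close together, and otherwise it is of order one over their spread. The product of $J_1$ with the average noise thus resembles a $t$-statistic. It is of moderate size, however large the noise, unless the signs of the noise nearly all agree. Lemma~\ref{lem.self} extends this to every norm.

We first show that the unassigned weight $R_t$ decays geometrically.

\begin{lemma}\label{lem.contract}
Let $\|R\|_{\op}\le1$. Let $Z_1,\dots,Z_b$ be independent, with mean zero and covariance at most $I$. Then $R'=R-J_R(Z_1,\dots,Z_b)$ satisfies
\[
\|R'\|_{\op}\le1,\qquad\bE\|R'\|_F^2\le\tfrac14\|R\|_F^2.
\]
\end{lemma}

\begin{proof}
The matrix $R-\nabla F_R(y)$ is the Jacobian of the $1$-Lipschitz map $y\mapsto\bE(\mathrm{id}-\Pi)(R(y+G))$. Since $R'$ is an average of such matrices, $\|R'\|_{\op}\le1$.

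Differentiating the Gaussian density gives
\[
R-\nabla F_R(y)=\bE\big[(\mathrm{id}-\Pi)(R(y+G))\,G^\top\big].
\]
The coordinates of $G$ are orthonormal in $L^2$. By Bessel's inequality,
\begin{equation}\label{eq.bessel}
\|R-\nabla F_R(y)\|_F^2\le\bE\dist(R(y+G),K)^2\le2|Ry|^2+2\,\bE\dist(RG,K)^2,
\end{equation}
where $\dist$ is Euclidean distance.

The vector $G$ has the law of $RG+(I-RR^\top)^{1/2}G'$, with $G'$ an independent copy of $G$. Jensen's inequality gives $\bE\|RG\|\le w$, so $\bP(RG\notin K)\le10^{-3}$. Since $0\in K$ and $\bE|RG|^4\le3\|R\|_F^4$, Cauchy--Schwarz yields
\[
\bE\dist(RG,K)^2\le\bE\big[|RG|^2\,\mathbf 1\{RG\notin K\}\big]\le\sqrt{3/1000}\,\|R\|_F^2\le\tfrac1{16}\|R\|_F^2.
\]
For $y=\frac1{4\sqrt b}\sum_ia_iZ_i$, independence and $\bE a_i^2\le1$ give $\bE|Ry|^2\le\frac1{16}\|R\|_F^2$. Average \eqref{eq.bessel} over $a$ and the $Z_i$, and use the convexity of $\|\cdot\|_F^2$.
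\end{proof}

The next lemma is the key step. A bounded function can have a large average derivative across one hyperplane. The lemma says that this can happen for only a few of the $2^b$ hyperplanes orthogonal to sign vectors.

\begin{lemma}\label{lem.slice}
Let $f:\bR^b\to\bR^d$ be smooth, with $\|f\|\le\rho$ everywhere. Suppose that $\bE|f(g)|^2\le A^2$ for $g\sim N(0,I_b)$, and that $|\partial_e^jf|\le A$ everywhere for all Euclidean unit vectors $e$ and $j=1,2,3$. For $s\in\{\pm1\}^b$, let $\hat s=s/\sqrt b$, let $g_s$ be standard Gaussian in $s^\perp$, and put
\[
D(s)=\bE\,\partial_{\hat s}f(g_s).
\]
Then $D=D_0+D_1$, where $\|D_0(s)\|\le C\rho\sqrt b$ for every $s$, and $\bE_s|D_1(s)|\le CAe^{-b/12}$ for uniform $s$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density, and define
\[
H_s(x)=\phi(x)\,\bE f(g_s+x\hat s),\qquad x\in\bR.
\]
Then $H_s'(0)=\phi(0)D(s)$ and $\|H_s(x)\|\le\phi(0)\rho$. The Fourier transform of $H_s$ is
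\[
\widehat H_s(\tau)=\int H_s(x)e^{-i\tau x}\,dx=\bE\big[f(g)e^{-i\tau\hat s^\top g}\big].
\]

\emph{Low frequencies.} Fix a real even Schwartz function $\kappa$ with $0\le\widehat\kappa\le1$ and $\widehat\kappa=1$ on $[-1,1]$. Let $\kappa_b(x)=\sqrt b\,\kappa(\sqrt b\,x)$ and set
\[
D_0(s)=(H_s*\kappa_b')(0)/\phi(0),\qquad D_1=D-D_0.
\]
Then $\|D_0(s)\|\le\rho\int|\kappa_b'|=\rho\sqrt b\int|\kappa'|$.

\emph{High frequencies.} Fix $\tau$ and consider the $2^b$ functions $g\mapsto e^{i\tau\hat s^\top g}$ in $L^2(N(0,I_b))$. If $s$ and $s'$ differ in $j$ coordinates, the inner product of the corresponding functions is
\[
e^{-\tau^2|\hat s-\hat s'|^2/2}=e^{-2\tau^2j/b}.
\]
Their Gram matrix has nonnegative entries, and all its row sums equal $(1+e^{-2\tau^2/b})^b$. This number is therefore its largest eigenvalue. For any function, the sum of its squared inner products with this family is at most that eigenvalue times its squared $L^2$ norm. Applying this to each coordinate of $f$, we get for $|\tau|\ge\sqrt b$
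\begin{equation}\label{eq.gram}
\bE_s|\widehat H_s(\tau)|^2\le\Big(\frac{1+e^{-2}}2\Big)^bA^2\le e^{-b/2}A^2.
\end{equation}

Next, $\int|H_s'''|\le CA$ by the Leibniz rule. Indeed, the terms in which $f$ is differentiated are bounded by hypothesis. Since $\phi'''(x)=(3x-x^3)\phi(x)$, the remaining term is at most $\sqrt6A$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq.decay}
|\widehat H_s(\tau)|\le CA|\tau|^{-3}\qquad\text{for all }s.
\end{equation}
Fourier inversion now applies to $H_s'$ and gives
\[
\phi(0)D_1(s)=\frac1{2\pi}\int i\tau\big(1-\widehat\kappa(\tau/\sqrt b)\big)\widehat H_s(\tau)\,d\tau.
\]
The integrand vanishes for $|\tau|\le\sqrt b$. By \eqref{eq.gram} and \eqref{eq.decay},
\[
\bE_s|D_1(s)|\le CA\int_0^\infty\tau\min\{e^{-b/4},\tau^{-3}\}\,d\tau\le CAe^{-b/12},
\]
where we split the integral at $\tau=e^{b/12}$.
\end{proof}

\begin{lemma}\label{lem.self}
Let $\Lambda=e^{b/100}$ and suppose that $\Lambda\ge\sqrt d$. Fix $R$ with $\|R\|_{\op}\le1$, and vectors $z_1,\dots,z_b$ with $|z_i|\le\Lambda$. For uniform $s\in\{\pm1\}^b$, with probability at least $1-Ce^{-b/20}$,
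\[
\Big\|J_R(s_1z_1,\dots,s_bz_b)\,\frac1b\sum_is_iz_i\Big\|\le Cw\sqrt b.
\]
\end{lemma}

\begin{proof}
Put $y(a)=\frac1{4\sqrt b}\sum_ia_iz_i$ and $f(a)=F_R(y(a))$ for $a\in\bR^b$. This function does not depend on $s$. If $a$ is standard Gaussian in $\{\sum_ia_i=0\}$, then $(a_is_i)_i$ is standard Gaussian in $s^\perp$. Also $y(\hat s)=\frac1{4b}\sum_is_iz_i$. The chain rule therefore gives
\begin{equation}\label{eq.identity}
J_R(s_1z_1,\dots,s_bz_b)\,\frac1b\sum_is_iz_i=4D(s),
\end{equation}
with $D$ as in Lemma~\ref{lem.slice}.

We check the hypotheses of that lemma. Since $f$ takes values in $K$, we may take $\rho=1000w$. From $|F_R(y)|\le|y|+\sqrt d$ we get $(\bE|f(g)|^2)^{1/2}\le2\Lambda$. Along any line parametrized at unit speed, $F_R$ is the convolution of a $1$-Lipschitz function with $\phi$. Its $j$th derivative along the line thus has length at most $\int|\phi^{(j-1)}|\le2$, for $j=1,2,3$. Finally, $|y(e)|\le\Lambda$ for unit vectors $e$. So $A=2\Lambda^3$ is admissible.

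It follows that $\bE_s|D_1(s)|\le Ce^{3b/100-b/12}\le Ce^{-b/20}$. By Markov's inequality, $|D_1(s)|\le1$ outside an event of probability $Ce^{-b/20}$. In that case $\|D(s)\|\le Cw\sqrt b+L\le Cw\sqrt b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.clean}]
The vectors $Z_{t,i}=Y_{t,i}-\sqrt N\mu^*/\sigma$ are independent and symmetric, with covariance at most $I$. Let $\bar Z_t$ be their block means. Translation invariance gives $J_t=J_{R_{t-1}}(Z_{t,1},\dots,Z_{t,b})$. As the weights sum to the identity,
\begin{equation}\label{eq.error}
\frac{\sqrt N}{\sigma}(\hat\mu-\mu^*)=\sum_{t=1}^bJ_t\bar Z_t+R_b\bar Z_1.
\end{equation}
The matrix $R_{t-1}$ is independent of block $t$. By Lemma~\ref{lem.contract} and induction, $\|R_t\|_{\op}\le1$ for all $t$, and $\bE\|R_b\|_F^2\le4^{-b}d$.

Let $\Lambda=e^{b/100}$, which exceeds $\sqrt d$ when $C_0$ is large. We exclude three events.
\begin{itemize}
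\item Some $|Z_{t,i}|$ exceeds $\Lambda$. This has probability at most $b^2d/\Lambda^2$.
\item $\|R_b\|_F>1/\Lambda$. This has probability at most $4^{-b}d\Lambda^2$.
\item In some block $t$, all $|Z_{t,i}|\le\Lambda$ and yet $\|J_t\bar Z_t\|>Cw\sqrt b$. By symmetry, we may generate block $t$ by multiplying an independent copy of it by uniform signs. Condition on that copy and on the earlier blocks, and apply Lemma~\ref{lem.self}. Summing over $t$ bounds the probability by $Cbe^{-b/20}$.
\end{itemize}
Since $ed/\delta\le e^{b/C_0}$, these probabilities sum to at most $\delta$ when $C_0$ is large. Outside the three events, $|R_b\bar Z_1|\le1$, so the right side of \eqref{eq.error} has norm at most $Cwb^{3/2}+L$. The theorem follows from $N\ge n/(2b^2)$.
\end{proof}

\section{Finite sample analysis under $\TV$ corruptions}\label{sec.tv}

We now replace the covariance bound by a bound on one quantile, and allow corruption.

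\begin{theorem}\label{thm.main}
Fix a norm on $\bR^d$, a scale $\sigma>0$, a margin $\gamma\in(0,1/2]$ and $\delta\in(0,1/2)$. Let $n\ge C\ell^2/\gamma^3$. There is a randomized estimator $\hat\mu$, depending only on these parameters, with the following property.

Let $p^*$ be halfspace-symmetric with center $\mu^*$, and suppose that its Euclidean decay function \eqref{eq.h} satisfies $h(\sigma)\le\gamma/8$. Let the observations be i.i.d.\ from any $p$ with $\TV(p,p^*)\le\epsilon\le1/2-\gamma$. Then, with probability at least $1-\delta$,
\[
\|\hat\mu-\mu^*\|\le C\sigma\Big(L\epsilon+\frac{w\,\ell^{5/2}}{\gamma^2\sqrt n}\Big).
\]
\end{theorem}

The estimator does not need to know $\epsilon$. Taking $\gamma=1/4$ gives \eqref{eq.intro}. In particular, $O(k\ell^5/\epsilon^2)$ samples suffice for error $O(\sigma L\epsilon)$.

The proof uses two lemmas. The first finds inside $p$ a component to which Theorem~\ref{thm.clean} applies. Passing from quantiles to second moments on a large set is a standard argument. It appears in the factorization theorems of Nikishin and \citet{maurey}, and in robust statistics in \citet{hlz}.

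\begin{lemma}\label{lem.core}
Under the assumptions of Theorem~\ref{thm.main}, $p=\gamma q+(1-\gamma)q'$ for distributions $q,q'$ such that $q$ is halfspace-symmetric with center $\mu^*$ and has covariance at most $(100\sigma^2/\gamma)I$.
\end{lemma}

\begin{proof}
Translate so that $\mu^*=0$, and let $Z\sim p^*$. Fix $M\succeq0$ of trace one, and let $v\sim N(0,M)$ be independent of $Z$. For any $z$ with $z^\top Mz\ge100\sigma^2$,
\[
\bP(|v^\top z|>\sigma|v|)\ge\bP(|v^\top z|>2\sigma)-\bP(|v|>2)\ge0.84-0.25>\tfrac12.
\]
On the other hand, $\bP(|v^\top Z|>\sigma|v|)\le2h(\sigma)\le\gamma/4$. Hence $\bP(Z^\top MZ\ge100\sigma^2)\le\gamma/2$.

Choose a bounded set $B$ with $p^*(B)\ge1-\gamma/2$. Consider the functions $\chi$ with $0\le\chi\le\mathbf 1_B$ and $\bE\chi(Z)\ge1-\gamma$. They form a convex, weak-$*$ compact subset of $L^\infty(p^*)$. For each $M$, the indicator of $B\cap\{z^\top Mz<100\sigma^2\}$ belongs to this set and has $\bE[\chi(Z)Z^\top MZ]\le100\sigma^2$. This expectation is linear and continuous in each of $\chi$ and $M$. By the minimax theorem, a single $\chi$ in the set satisfies $\bE[\chi(Z)ZZ^\top]\preceq100\sigma^2I$.

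Let $\beta$ be the density of the measure $\min(p,p^*)$ with respect to $p^*$. Then $0\le\beta\le1$ and $\bE\beta(Z)\ge1-\epsilon$. By averaging $\chi(z)$ and $\chi(-z)$, we may assume that $\chi$ is even. Put
\[
\tilde\chi(z)=\min\{\chi(z),\beta(z),\beta(-z)\}.
\]
The measure $\tilde\chi p^*$ is symmetric, is dominated by $p$, and has mass at least $1-\gamma-2\epsilon\ge\gamma$. Its normalization is the required $q$.
\end{proof}

The second lemma concerns a single direction. Given observations $X_1,\dots,X_{n'}$, draw independent $U_i$ uniform on $[-2,2]$. For $u\in\bR^d$, let $\hat m(u)$ be a median of the numbers $u^\top X_i+\sigma|u|U_i$. The added noise removes any gap in the distribution around its center.

\begin{lemma}\label{lem.median}
Under the assumptions of Theorem~\ref{thm.main}, for each fixed $u$ and $0<\lambda\le\gamma/2$,
\[
\bP\big(|\hat m(u)-u^\top\mu^*|>7\sigma|u|(\epsilon+\lambda)\big)\le2e^{-2n'\lambda^2}.
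\]
\end{lemma}

\begin{proof}
Assume $u\ne0$, and let $\xi=u^\top(X-\mu^*)/(\sigma|u|)$ with $X\sim p^*$. Then $\xi$ is symmetric and $\bP(|\xi|\le1)\ge1-\gamma/4$. For $|y|\le1$ and $0\le t\le3$, we have $\bP(|y+U_1|<t)\ge(t+\min\{t,1\})/4\ge t/3$. By symmetry,
\[
\bP(\xi+U_1\ge t)\le\tfrac12-(1-\gamma/4)t/6\qquad(0<t\le3).
\]
Take $t=6(\epsilon+\lambda)/(1-\gamma/4)$, which is at most $\min\{3,7(\epsilon+\lambda)\}$. If $X\sim p$ instead, the probability above is at most $1/2-\lambda$. By Hoeffding's inequality, the chance that at least half of the observations satisfy this event is at most $e^{-2n'\lambda^2}$. The lower tail is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
We build a list of candidates, select a pilot from it, and refine the pilot by chaining. Enumerating subsamples and then selecting among the results is a familiar way to obtain robustness; see, for example, \citet{bbkl}. Here the selection is done in an auxiliary norm chosen to control the end of the chain.

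The list uses the first $n_1=\lfloor\gamma^2n/10\rfloor$ observations. All medians $\hat m(u)$ use the other $n'\ge n/2$.

\emph{Step 1: the list.} Let $n_0=\lfloor\gamma n_1/2\rfloor\ge c\gamma^3n$. Apply the reweighted mean, with scale $10\sigma/\sqrt\gamma$ and failure probability $\delta/4$, to every subsequence of length $n_0$ of the first $n_1$ observations. Call the resulting list $\Theta$. It has at most $2^{n_1}$ elements.

By Lemma~\ref{lem.core}, we may regard each observation as drawn from $q$ with probability $\gamma$. At least $n_0$ of the first $n_1$ are drawn from $q$, except with probability $e^{-\gamma n_1/8}\le\delta/4$. Given the labels, those observations are i.i.d.\ from $q$. By Theorem~\ref{thm.clean}, with probability at least $1-\delta/2$ there is a $\theta_0\in\Theta$ with
\begin{equation}\label{eq.r}
\|\theta_0-\mu^*\|\le r:=C_1\frac{\sigma w\,\ell^{5/2}}{\gamma^2\sqrt n},
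\end{equation}
where $C_1\ge1$ is universal.

\emph{Step 2: the pilot.} Let $\|\cdot\|_{\aux}$ be the norm whose unit ball is the Minkowski sum $\{x:\|x\|\le r\}+\{x:|x|\le\sigma\}$. Its dual norm is
\begin{equation}\label{eq.aux}
\|u\|_{\aux,*}=r\|u\|_*+\sigma|u|.
\end{equation}
For each pair $\theta,\theta'\in\Theta$, choose $u$ with $\|u\|_{\aux,*}\le1$ and $u^\top(\theta-\theta')=\|\theta-\theta'\|_{\aux}$. Let $S$ be the set of these vectors. It is independent of the observations used for the medians, and $\sigma|u|\le1$ for all $u\in S$. Lemma~\ref{lem.median} with $\lambda=\gamma/2$ shows that $|\hat m(u)-u^\top\mu^*|\le7/2$ for all $u\in S$, except with probability
\[
2\cdot4^{n_1}e^{-\gamma^2n/4}\le2e^{-\gamma^2n/10}\le\delta/4.
\]
Let $\tilde\mu$ minimize $\max_{u\in S}|u^\top\theta-\hat m(u)|$ over $\theta\in\Theta$. Since $\|\theta_0-\mu^*\|_{\aux}\le1$, the value at $\theta_0$ is at most $9/2$. Using the vector $u$ attached to the pair $\tilde\mu,\theta_0$, we get $\|\tilde\mu-\theta_0\|_{\aux}\le9$. Hence
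\begin{equation}\label{eq.pilot}
\|\tilde\mu-\mu^*\|_{\aux}\le10.
\end{equation}

\emph{Step 3: chaining.} Take the sets $V_j$ from \eqref{eq.mm}, and let $j_1$ be the largest integer with $2^{j_1}\le\gamma^2n/144$. Put $S_0=V_0$, and $S_j=V_j\cup\{v-v':v\in V_j,\,v'\in V_{j-1}\}$ for $1\le j\le j_1$. These sets are deterministic, and $S_j$ has at most $2^{2^{j+2}}$ elements.

Define $(\hat\mu,\hat\alpha)$ to minimize $\alpha$ over all pairs $(x,\alpha)$ with $\alpha\ge0$, $\|x-\tilde\mu\|_{\aux}\le10$ and
\begin{equation}\label{eq.constraints}
|u^\top x-\hat m(u)|\le21\sigma|u|\Big(\alpha+\frac{2^{j/2}}{\sqrt n}\Big)\qquad(0\le j\le j_1,\ u\in S_j).
\end{equation}
A minimizer exists by compactness.

Apply Lemma~\ref{lem.median} on $S_j$ with $\lambda_j=3(2^{j/2}+\sqrt\ell)/\sqrt n$. Our choices of $j_1$ and $n$ ensure that $\lambda_j\le\gamma/2$. The total failure probability is at most
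\[
\sum_{j\ge0}2\cdot2^{2^{j+2}}e^{-9(2^j+\ell)}\le\delta/4.
\]
Together with \eqref{eq.pilot}, this shows that with probability at least $1-\delta$ the pair $(\mu^*,\alpha^*)$ is feasible, where $\alpha^*=\epsilon+\sqrt{\ell/n}$. On that event $\hat\alpha\le\alpha^*$, and the error $\Delta=\hat\mu-\mu^*$ satisfies
\begin{equation}\label{eq.delta}
\|\Delta\|_{\aux}\le20,\qquad|u^\top\Delta|\le42\sigma|u|\Big(\alpha^*+\frac{2^{j/2}}{\sqrt n}\Big)\quad(j\le j_1,\ u\in S_j).
\end{equation}

Let $j_0$ be the smaller of $j_1$ and the least $j\ge0$ with $2^{j/2}\ge\alpha^*\sqrt n$. Since $\alpha^*\sqrt n\ge1$, we have $2^{j_0/2}\le\sqrt2\,\alpha^*\sqrt n$. For $\|v\|_*\le1$, write
\[
v=\pi_{j_0}v+\sum_{j_0<j\le j_1}(\pi_jv-\pi_{j-1}v)+(v-\pi_{j_1}v).
\]
We bound the three contributions to $v^\top\Delta$ using \eqref{eq.delta}. The first is at most $C\sigma L\alpha^*$, since $|\pi_{j_0}v|\le L$. In the sum we have $\alpha^*\le2^{j/2}/\sqrt n$, so by \eqref{eq.mm} it contributes at most
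\[
\frac{C\sigma}{\sqrt n}\sum_{j\ge1}2^{j/2}|\pi_jv-\pi_{j-1}v|\le\frac{C\sigma w}{\sqrt n}.
\]
For the last term, $\|v-\pi_{j_1}v\|_*\le2$, and \eqref{eq.mm} gives $|v-\pi_{j_1}v|\le Cw/(\gamma\sqrt n)$. By \eqref{eq.aux}, it contributes at most
\[
20\Big(2r+\frac{C\sigma w}{\gamma\sqrt n}\Big)\le Cr.
\]
Finally $\sigma L\sqrt{\ell/n}\le Cr$. Taking the supremum over $v$ gives $\|\Delta\|\le C(\sigma L\epsilon+r)$.
\end{proof}

\section{Lower bounds}

Let $\mathcal G_\sigma$ be the set of halfspace-symmetric distributions with $h(\sigma)\le1/32$. This is the class in Theorem~\ref{thm.main} for $\gamma=1/4$. By Chebyshev's inequality, $\mathcal G_4$ contains every halfspace-symmetric distribution with identity covariance.

\begin{theorem}\label{thm.lower}
\begin{enumerate}
\item[(a)] Fix any norm, any $n$, any $\epsilon\le1/4$ and any estimator. There are $p^*\in\mathcal G_\sigma$ and $p$ with $\TV(p,p^*)\le\epsilon$ such that $\|\hat\mu-\mu^*\|\ge c\sigma(L\epsilon+w/\sqrt n)$ with probability at least $1/11$.
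\item[(b)] Suppose that $d\ge3^n$ and there is no corruption. For every estimator there is a $p^*\in\mathcal G_4$ such that $\|\hat\mu-\mu^*\|_\infty\ge d^{1/(2n)}/\sqrt8$ with probability at least $1/3$.
\item[(c)] Suppose that $n\le\sqrt d/2$ and there is no corruption. There is a $p^*\in\mathcal G_4$ such that, with probability at least $7/8$, every point in the affine hull of the sample has $\ell_\infty$ error at least $\sqrt d/n$. This applies to every Tukey median of the sample.
\end{enumerate}
\end{theorem}

Part (a) is the usual Gaussian lower bound; compare \citet{cgr} and \citet{dl}. It shows that \eqref{eq.intro} is optimal up to the logarithmic factor. Part (b) shows that no bound of this form can hold for $n=o(\log d/\log\log d)$. \citet{aden} study such small-sample transitions for $\ell_p$ in detail. Part (c) explains why our weights are matrices. For $n=\lceil d^{1/4}\rceil$, the Tukey median has error $\Omega(d^{1/4})$ in that example, while our error is $O(d^{-1/8}\log^3d)$.

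\begin{proof}
(a) The class $\mathcal G_\sigma$ contains $N(\mu,\sigma^2I/16)$ for every $\mu$. Give $\mu$ the prior $N(0,\tau^2I)$ with $\tau^2=\sigma^2/(16n)$. The posterior is Gaussian with covariance $\tau^2I/2$. Among the translates of a symmetric convex set, the centered one has the largest Gaussian measure \citep{anderson}. Hence the error exceeds $\tau w/\sqrt8$ with probability at least $\bP(\|G\|>w/2)$. The Gaussian Poincar\'e inequality gives $\bE\|G\|^2\le w^2+L^2\le(1+\pi/2)w^2$. By the Paley--Zygmund inequality, that probability exceeds $1/11$.

Next choose $x$ with $|x|=\sigma\epsilon/4$ and $\|x\|=L|x|$. The two Gaussians above with centers $0$ and $x$ are within $\TV$ distance $\epsilon$, so the same $p$ is a corruption of both. For one of them, the error is at least $\sigma L\epsilon/8$ with probability at least $1/2$. The larger of the two bounds gives the claim.

(b) Let $M^2=d^{1/n}/2$. Let the noise have independent coordinates, equal to each of $\pm M$ with probability $d^{-1/n}$ and to zero otherwise. Its covariance is $I$. Draw $\mu^*$ uniformly from $\{0,M\}^d$. For either value of $\mu_j^*$, all $n$ observations vanish in coordinate $j$ with probability at least $1/d$. So the Bayes error for $\mu_j^*$ is at least $1/(2d)$. By independence across coordinates, no procedure recovers $\mu^*$ with probability greater than $(1-\frac1{2d})^d<2/3$. An estimate with $\ell_\infty$ error below $M/2$ would recover it.

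(c) Let $p^*$ be uniform on $\{\pm\sqrt d\,e_j:1\le j\le d\}$, so that $\mu^*=0$ and the covariance is $I$. With probability at least $1-n^2/(2d)\ge7/8$, the observations lie on distinct axes. An affine combination has a coefficient of size at least $1/n$, and hence a coordinate of size at least $\sqrt d/n$. Tukey medians lie in the convex hull of the sample, since all points outside it have depth zero.
\end{proof}

\section{Open Problem}

Three assumptions of Theorem~\ref{thm.main} are used in an essential way when $n\ll d$. Lemma~\ref{lem.contract} needs a known reference ellipsoid. Lemma~\ref{lem.self} needs exact symmetry. Step~1 needs an oblivious adversary, since an adaptive one may delete observations according to their signs. We do not know whether any of these assumptions can be dropped, with bounded covariance taking the place of symmetry. We also do not know whether the factor $\ell^{5/2}$ can be replaced by a constant once $n$ exceeds a power of $\ell$.

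The matrices \eqref{eq.J} are Gaussian averages of projections onto a convex set, but the robust estimator enumerates exponentially many subsamples. It remains open for which norms the bound of Theorem~\ref{thm.main} can be attained in polynomial time.

\end{document}
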